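# Stable Marriage with Random Multi-Modal Preferences: How Many Layers Does Stability Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-modal Stable Marriage model of Chen, Niedermeier, and Skowron, every agent has one preference list per layer, and stability requires the support of $\alpha$ layers. For $\alpha\ge2$, stable matchings need not exist. We ask how many independent, uniformly random layers a market with $n$ agents per side needs before they do. For fixed $\alpha\ge 2$, we determine this number up to an additive constant, with high probability, for both pair stability and individual stability. In both cases it is asymptotic to $\sqrt{(\alpha-1)\ln n/\ln\ln n}$, whereas global stability needs $(n!)^{1-1/\alpha+o(1)}$ layers. More generally, we locate the common threshold within $O(\alpha)$ whenever $\alpha$ is at most a small constant times $\ln n$. Although both problems are NP-hard, a randomized polynomial-time algorithm finds a stable matching with high probability above this window. For $\alpha$ much larger than $\ln n$, the two thresholds separate and are asymptotic to $4\alpha/3$ and $2\alpha$.

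## 1 Introduction

A hiring committee rarely has a single ranking of its applicants, and a family rarely has a single ranking of its job offers. Each member, or each criterion, contributes a list. Chen, Niedermeier, and Skowron [4] brought this observation to the Stable Marriage problem [7]. In their model there are $\ell$ preference profiles, called *layers*, on the same $2n$ agents. For a strength parameter $\alpha$, they proposed three requirements on a matching.

- *Global stability*: some $\alpha$ layers contain no blocking pair.
- *Pair stability*: each unmatched pair fails to block in at least $\alpha$ layers.
- *Individual stability*: each unmatched pair contains an agent who favors its current partner in at least $\alpha$ layers.

For $\alpha=1$ all three can always be met, but for $\alpha=2$ they may fail. Take agents $u_1,u_2,w_1,w_2$ and two layers. Let $w_1$ and $w_2$ always rank $u_1$ first, and let $u_1$ favor $w_i$ in layer $i$. Whichever $w_i$ is denied $u_1$ blocks with $u_1$ in layer $i$, so no matching qualifies. If we add a third layer in which $u_1$ favors $w_1$, then matching $u_1$ with $w_1$ and $u_2$ with $w_2$ meets all three requirements.

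Additional layers never destroy stability of a given strength. This suggests our question: *how many layers does a typical market need before stability of strength $\alpha$ becomes possible?*

We study independent, uniformly random layers. It turns out that no constant number of layers suffices, even for $\alpha=2$. Pair and individual stability then become possible at almost the same moment, after about $\sqrt{\ln n/\ln\ln n}$ layers.

### 1.1 Related work

Chen et al. [4] showed that finding pair stable or individually stable matchings is NP-hard for all fixed $\ell$ and $\alpha$ with $2\le\alpha\le\ell/2$. Matchings that are stable in several profiles were also studied by Miyazaki and Okamoto [13], Aziz et al. [1], and Gangam et al. [8]. Bentert et al. [2] carried the three concepts over to approval preferences, and Farczadi et al. [6] treated intransitive preferences. These works concern worst-case instances. We know of no earlier analysis of the three concepts on random instances.

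For one random layer, Knuth [12] expressed the probability that a matching is stable as an integral, and Pittel [14] deduced the expected number of stable matchings. Our Lemma 2.1 uses Knuth's conditioning. Chin and Michelen [5] recently showed that random single-layer roommates instances typically have no stable matching.

The closest work concerns a single decision maker. Hwang, Tsai, and Chen [10] take $N$ random points in $[0,1]^\ell$ and count those that no other point beats in $\ell-1$ coordinates. They prove that the expected count changes from vanishing to unbounded at $\ell\sim\sqrt{2\ln N/\ln\ln N}$. Our threshold for $\alpha=2$ agrees with theirs at $N=\sqrt n$, and the discovery of this scale is theirs. Related volume estimates appear in Sauermann's work on Condorcet winners [17]. In a market, we must go from expectations to existence, satisfy $2n$ agents with one matching, and handle pair stability, which couples the layers of the two sides.

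### 1.2 Our contributions

Let $\ell^*>\alpha-1$ be the unique solution of
$$2(\ell^*)^2\,\ln\frac{\ell^*}{\alpha-1}=(\alpha-1)\ln n .$$
For fixed $\alpha$ we have $\ell^*\sim\sqrt{(\alpha-1)\ln n/\ln\ln n}$.

Section 2 sets up the model. Section 3 gives two simple benchmarks: the worst case, and global stability on random layers. Section 4 contains our main result, for $2\le\alpha\le c\ln n$ with a small constant $c>0$. With high probability, there is no pair stable matching for $\ell\le\ell^*-11(\alpha-1)$ random layers, while for $\ell\ge\ell^*+32(\alpha-1)$ an individually stable matching can be found in polynomial time. Section 5 shows that the two concepts separate for larger $\alpha$. Table 1 collects the results.

**Table 1.** The number of layers needed for stability of strength $\alpha\ge2$. Entries for random layers hold with high probability. Dashes mark cases that we do not treat.

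| Preferences | global | pair | individual |
|---|---|---|---|
| Worst case, $n\ge2$ | $(\alpha-1)\,n!+1$ | $(\alpha-1)n+1$ | $(\alpha-1)n+1$ |
| Random, $\alpha$ fixed | $(n!)^{1-1/\alpha+o(1)}$ | $\ell^*\pm O(1)$ | $\ell^*\pm O(1)$ |
| Random, $\alpha\le c\ln n$ | – | $\ell^*\pm O(\alpha)$ | $\ell^*\pm O(\alpha)$ |
| Random, $\alpha=\Theta(\ln n)$ | – | $\Theta(\alpha)$ | $\Theta(\alpha)$ |
| Random, $\alpha\ge\ln n$ | – | $\frac43\alpha\pm O(\sqrt{\alpha\ln n})$ | $2\alpha+\Theta(\sqrt{\alpha\ln n})$ |

## 2 Definitions and Notations

Let $U$ and $W$ be disjoint sets of $n$ agents each. A *pair* consists of one agent from each set. In each of $\ell$ layers, every agent strictly ranks the whole opposite set. A pair *blocks* a matching in a layer if, in that layer, its agents prefer each other to their partners. Two single agents would block in every layer, so matchings are perfect unless called partial. Throughout, $2\le\alpha\le\ell$ and
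$$s=\alpha-1,\qquad k=\ell-s,\qquad L=\ln n .$$

**Definition 2.1** ([4]). A matching is

1. *$\alpha$-layer globally stable* if at least $\alpha$ layers contain no blocking pair;
2. *$\alpha$-layer pair stable* if no pair blocks in $k$ or more layers;
3. *$\alpha$-layer individually stable* if there is no pair in which each agent prefers the other to its own partner in $k$ or more layers (the two sets of layers may differ).

A pair of the kind excluded in 2 or 3 *violates* the respective concept. Each of 1 and 3 implies 2.

### 2.1 Random layers

Consider an infinite sequence of layers in which all lists are independent and uniformly random. Let $N_{\rm glob}$, $N_{\rm pair}$, and $N_{\rm ind}$ be the least $\ell\ge\alpha$ for which the first $\ell$ layers admit a matching of the respective kind. Such a matching keeps its property when layers are added, and $N_{\rm pair}\le N_{\rm ind}$. The parameter $\alpha$ may depend on $n$. *With high probability* (whp) means with probability tending to $1$ as $n\to\infty$.

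We generate $\ell$ random layers from *scores*. For each pair $g$ and each agent $v\in g$, let $x_v(g)$ be an independent uniform point of $(0,1)^\ell$. In layer $i$, agent $v$ ranks its pairs by the $i$-th coordinate, with smaller values preferred. We say that $x$ *dominates* $y$ if $x_i<y_i$ for at least $k$ coordinates $i$. Given a matching $M$, we write $x_v$ for the score that $v$ gives to its own pair in $M$. Thus $g$ violates individual stability exactly when $x_v(g)$ dominates $x_v$ for both $v\in g$.

Besides the usual Chernoff and Hoeffding bounds, we use that a binomial variable with mean at most $\lambda$ is at least $h$ with probability at most $(e\lambda/h)^h$.

### 2.2 A necessary condition

Fix pair stability or individual stability. Let $q(x,y)$ be the probability that a pair with fresh random scores violates this concept when its agents give their partners the scores $x$ and $y$.

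**Lemma 2.1.** *For any $\ell$ and $\alpha$, whp every matching that satisfies the chosen concept has $\sum_{u\in U,\,w\in W}q(x_u,x_w)\le2nL$.*

*Proof.* Fix a matching and condition on the scores of its $n$ pairs. These pairs contribute at most $n$ to the sum, and all other pairs violate independently. If the sum exceeds $2nL$, then the matching is stable with probability at most $e^{n-2nL}\le n^{-n}$. There are only $n!=o(n^n)$ matchings. ∎

## 3 Two Benchmarks

### 3.1 The worst case

Domination may have cycles, but it has no short ones. This is a classical fact about supermajority voting (see Greenberg [9]), and our algorithm will also use it.

**Lemma 3.1.** *Let $E$ be a set of pairs such that each agent lies in fewer than $\ell/s$ of them. In polynomial time one can find a partial matching $M_0\subseteq E$ with the following property. Every $g\in E\setminus M_0$ shares an agent $v$ with some $f\in M_0$ such that $x_v(g)$ does not dominate $x_v(f)$.*

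*Proof.* Along a cycle of dominations, each coordinate fails to increase in at least one step, and each step has at most $s$ such coordinates. Hence every cycle has length at least $\ell/s$. So each agent can order its pairs in $E$ linearly, with dominating scores placed before those they dominate. Let $M_0$ be the Gale–Shapley matching for these incomplete lists. ∎

**Proposition 3.1.** *Let $n\ge2$. The least $\ell$ for which every instance has an $\alpha$-layer pair stable matching is $sn+1$. The same holds for individual stability. For global stability the number is $s\cdot n!+1$.*

*Proof.* If $\ell>sn$, apply Lemma 3.1 to the set of all pairs, using any scores consistent with the lists. The result is perfect and individually stable.

For $\ell=sn$, we use cyclic lists as in [4]. All of $W$ rank one agent $u$ first in every layer, and $u$ uses each cyclic shift of $w_1\succ\dots\succ w_n$ in $s$ layers. If $u$ is matched with $w_j$, then $\{u,w_{j-1}\}$ (indices modulo $n$) blocks in $k$ layers.

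Among $s\cdot n!+1$ layers, some $\alpha$ have the same Gale–Shapley matching. Conversely, for each matching take $s$ layers in which its partners rank each other first. Then every matching is stable in exactly $s$ layers. ∎

### 3.2 Global stability on random layers

**Proposition 3.2.** *For fixed $\alpha\ge2$, whp $n^{-2}\le N_{\rm glob}/(n!)^{1-1/\alpha}\le n$.*

*Proof.* A given matching is stable in a random layer with probability $p=(e^{-1}+o(1))\,nL/n!$ [14]. For $\ell\le(n!)^{1-1/\alpha}n^{-2}$, a globally stable matching therefore exists with probability at most $n!\,\ell^\alpha p^\alpha\le(L/n)^\alpha$.

By symmetry, the $U$-optimal stable matchings of the layers are independent and uniform among all $n!$ matchings. The expected number of uniform draws from $Q$ values until one value occurs $\alpha$ times is $O(Q^{1-1/\alpha})$ [11]. Markov's inequality gives the upper bound. ∎

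## 4 The Common Threshold for Pair and Individual Stability

**Theorem 4.1.** *There is a constant $c>0$ such that, if $2\le\alpha\le c\ln n$, then whp*
$$\ell^*-11(\alpha-1)<N_{\rm pair}\le N_{\rm ind}\le\ell^*+32(\alpha-1).$$
*For such $\alpha$, a randomized polynomial-time algorithm whp finds an $\alpha$-layer individually stable matching when given at least $\ell^*+32(\alpha-1)$ random layers.*

The idea is as follows. By Lemma 2.1, most partners must like each other so much that another pair violates with probability roughly $1/n$ or less. An agent has about $(k/s)^{2k}n^{-s/k}$ potential partners of this quality. The second factor is the price of letting a violating pair disregard $s$ layers. The first reflects the many ways of spreading good ranks over the layers. The threshold lies where the product passes $1$.

Put $\Lambda=\ell^*/s$, so that $L=2s\Lambda^2\ln\Lambda$. By monotonicity, it suffices to consider
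$$\ell=s(\mu+1),\qquad k=s\mu$$
for the two integers $\mu=\lfloor\Lambda\rfloor-11$ and $\mu=\lceil\Lambda\rceil+30$. Choosing $c$ small makes $\mu$ larger than any given constant, and we use this without further comment. Let
$$\gamma=\ell/k=1+1/\mu,\qquad J=\binom{\ell}{k},\qquad B=\mu^s .$$
We measure all errors in powers of $B$. Since $J\le(e(\mu+1))^s$, $L\le s\mu^3$, and $\ln B\le L/\Lambda^2$, we have
$$J\le B^2,\qquad L\le s\mu^3\le B^3,\qquad B\le n^{1/100},\qquad B^{1000}\le e^{\ell}.\tag{1}$$
The logarithm of $\mu^{2k}n^{-1/\mu}$ is $2s(\mu\ln\mu-\Lambda^2\ln\Lambda/\mu)$. Comparing the subtracted term with $\Lambda\ln\mu$ gives
$$\mu^{2k}n^{-1/\mu}\le B^{-22}\ \text{ if }\mu\le\Lambda-11,\qquad \mu^{2k}n^{-1/\mu}\ge B^{60}\ \text{ if }\mu\ge\Lambda+30.\tag{2}$$
The letter $K$ ranges over the $J$ sets of $k$ layers, and $x^K=\prod_{i\in K}x_i$.

### 4.1 Non-existence below the threshold

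A pair stable matching might serve $U$ well in some layers and $W$ well in others. The next lemma bounds all such divisions of labor at once.

**Lemma 4.1.** *For all positive numbers $T$ and $(a_K)_K$, the set*
$$Q=\{(x,y)\in(0,1)^{2\ell}:\ x^K\le a_K\text{ and }y^K\le T/a_K\text{ for all }K\}$$
*has volume at most $J^2\mu^{2k}T^\gamma$.*

*Proof.* Let $t=\sqrt T$ and $Z=\{z\in(0,1)^\ell:z^K\le t\text{ for all }K\}$. In the coordinates $\xi_i=-\ln x_i$, volume becomes the law $\nu$ of $\ell$ independent standard exponentials, which has a log-concave density. The two factors of $Q$ become convex sets $C$ and $C'$, and $(C+C')/2$ lies in the image of $Z$. Prékopa's inequality [15] states that $\nu(C)\nu(C')\le\nu((C+C')/2)^2$. Hence $\operatorname{vol}Q\le(\operatorname{vol}Z)^2$.

Now $\operatorname{vol}Z$ is the probability that the $k$ smallest of $\ell$ standard exponentials sum to at least $-\ln t$. The spacings of the ordered sample are independent exponentials with means $1/\ell,1/(\ell-1),\dots$ [16]. So the sum is distributed as $\sum_{j=1}^k\frac{j}{j+s}E_j$, with independent standard exponentials $E_j$. Write it as $E_k/\gamma+S$. Conditioning on $S$ yields
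$$\operatorname{vol}Z\le t^\gamma\,\mathbb E\,e^{\gamma S}=t^\gamma\prod_{j=1}^{k-1}\frac{k(j+s)}{s(k-j)}=t^\gamma\mu^{k-1}\binom{\ell-1}{s}\le J\mu^kt^\gamma.\qquad∎$$

**Proposition 4.2.** *For $\mu=\lfloor\Lambda\rfloor-11$, whp there is no $\alpha$-layer pair stable matching.*

*Proof.* Let $T=64J^2L/n$. Let $\mathcal Q$ be the family of the sets $Q$ from Lemma 4.1 in which every $a_K$ has the form $2^jT$ with an integer $0\le j<n$. By (1), $|\mathcal Q|\le n^J\le2^n$. By Lemma 4.1, (1), and (2), every $Q\in\mathcal Q$ satisfies
$$n\operatorname{vol}Q\le J^2(64J^2L)^\gamma\mu^{2k}n^{-1/\mu}\le B^{4+16-22}=B^{-2}.$$
The probability that at least $n/2$ of the $n^2$ pairs have their scores in $Q$ is thus at most $(2e/B^2)^{n/2}\le4^{-n}$. So whp this happens for no $Q\in\mathcal Q$.

Assume this event and the conclusion of Lemma 2.1, and suppose that $M$ is pair stable. A fresh pair blocks in all layers of $K$ with probability $x^Ky^K$, so $q(x,y)\ge x^Ky^K$. Therefore the numbers
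$$\bar a_K=\frac{4J}{n}\sum_{u\in U}x_u^K,\qquad \bar b_K=\frac{4J}{n}\sum_{w\in W}x_w^K$$
satisfy $\bar a_K\bar b_K\le T/2$. For each $K$, at most $n/(4J)$ agents $u$ have $x_u^K>\bar a_K$, and likewise for $W$. Hence at least $n/2$ pairs $\{u,w\}\in M$ satisfy $x_u^K\le\bar a_K$ and $x_w^K\le\bar b_K$ for all $K$.

Let $a_K=2^jT$ with the least $j\ge0$ such that $a_K\ge\min(\bar a_K,1)$. Then $j<n$. If $j=0$, then $T/a_K=1$. Otherwise $a_K<2\bar a_K$, and so $T/a_K\ge\bar b_K$. Thus these $n/2$ pairs have their scores in one member of $\mathcal Q$, a contradiction. ∎

### 4.2 Candidate scores

From now on, $\mu=\lceil\Lambda\rceil+30$. An excellent rank in one layer is of limited use, because a violating pair can disregard that layer. We therefore cap the credit that a layer can earn. For a parameter $\tau>0$, define the *deficit* of a score $x$ by
$$D(x)=\sum_{i=1}^\ell\delta_i(x),\qquad \delta_i(x)=\max\{0,\ \tau+\ln x_i\}.$$
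For uniform $x$, the $\delta_i$ are independent, with an atom of mass $e^{-\tau}$ at $0$ and density $e^{\delta-\tau}$ on $(0,\tau)$. Moreover,
$$D(x)\le D(y)+s\tau\quad\text{whenever $x$ dominates $y$.}\tag{3}$$

We choose $\tau$ together with a deficit bound $m$. Let $Y_1,\dots,Y_\ell$ be independent with density $e^{-y/\mu}/(\mu-1)$ on $(0,\mu\ln\mu)$. Each has mean in $[0.9\mu,\mu]$ and variance at most $3\mu^2$. By Chebyshev's inequality, their sum lies in $(0.8\ell\mu,1.1\ell\mu)$ with probability at least $1/2$. So there is an integer $m\in[0.8\ell\mu,1.2\ell\mu]$ with
$$\Pr\Big[m-1<\sum_iY_i\le m\Big]\ge\frac1{\ell\mu}.\tag{4}$$
Put $R=B^7/\sqrt n$, and define $\tau$ by $e^{\gamma m-\ell\tau}\mu^k=R$. Since $L/(2\ell)=\mu\ln\mu-O(\ln\mu)$, we get $\tau=\mu\ln\mu+\gamma m/\ell+O(\ln\mu)$. Hence
$$\mu\ln\mu\le\tau\le2\mu\ln\mu.\tag{5}$$

Let $A=\{x:D(x)\le m\}$ and $d=n(\operatorname{vol}A)^2$. A score is *strong* if its deficit is at most $m/4$, and *weak* otherwise.

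**Lemma 4.2.** *The following hold.*

*(a) $B^8\le d\le B^{18}$.*

*(b) The scores of deficit at most $m/2$ have volume at most $B^5e^{-m/2}\operatorname{vol}A$.*

*(c) A weak score dominates at most a $d^{-3}$ fraction of $A$.*

*(d) For each $y\in A$, the scores that dominate $y$ have volume at most $1/(d\sqrt{8n})$.*

*Proof.* On $(0,\mu\ln\mu)\subseteq(0,\tau)$, the density of $\delta_i$ equals $e^{-\tau}(\mu-1)e^{\gamma\delta}$ times that of $Y_i$. Using (4), $(\mu-1)^{\mu+1}\ge\mu^\mu$, and $e^\gamma\ell\mu\le B^3$, we obtain
$$\operatorname{vol}A\ge\frac{e^{\gamma(m-1)-\ell\tau}(\mu-1)^\ell}{\ell\mu}\ge B^{-3}R.\tag{6}$$
For $b\ge0$, direct integration gives $\mathbb E[e^{-\gamma\delta_i}\mathbf 1_{\delta_i\ge b}]\le e^{-\tau}(\mu+1)e^{-b/\mu}$. Also $(\mu+1)^\ell\le B^2\mu^k$. By Markov's inequality, for all $h$ and all $b_1,\dots,b_\ell\ge0$,
$$\operatorname{vol}\{y:D(y)\le h,\ \delta_i(y)\ge b_i\text{ for all }i\}\le B^2R\,e^{\gamma(h-m)}\,e^{-\sum_ib_i/\mu}.\tag{7}$$
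Parts (a) and (b) follow from (6) and (7) with all $b_i=0$.

For (c), let $x$ be weak. If $x$ dominates $y$, then $\delta_i(y)\ge\delta_i(x)$ for all $i$ in some $K$, and $\sum_{i\in K}\delta_i(x)\ge m/4-s\tau$. Summing (7) over $K$ and using (6), (5), and (1), we bound the fraction by
$$JB^5e^{-(m/4-s\tau)/\mu}\le B^9e^{-\ell/5}\le d^{-3}.$$

For (d), the volume is at most $\sum_Ky^K\le Je^{m-k\tau}$. The definition of $\tau$ and (2) give
$$\big(ne^{2(m-k\tau)}\big)^\gamma=B^{14}\mu^{-2k}n^{1/\mu}\le B^{-46}.$$
Thus $ne^{2(m-k\tau)}\le B^{-41}\le1/(8d^2J^2)$, as required. ∎

### 4.3 Algorithm above the threshold

A pair is a *candidate* if both of its scores lie in $A$. The candidates form a random bipartite graph $G$ with edge probability $d/n$. The *candidate scores* of $v$ are the scores $x_v(g)$ with $v\in g\in G$.

We would like to delete the candidates that could lead to a violation and match along the rest. However, a pair with two strong scores may endanger nearly all candidates of both its agents. We settle such pairs first, by Lemma 3.1.

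**Algorithm 1.**

1. Start with $E=\emptyset$. Repeatedly add a pair $g\notin E$ such that, for both $v\in g$, the score $x_v(g)$ is strong or dominates $x_v(f)$ for some $f\in E$ containing $v$. Stop when no such pair remains.
2. Compute the partial matching $M_0\subseteq E$ of Lemma 3.1. Fail if the lemma does not apply.
3. Call a pair $g$ a *threat* if $g\in G$, or if for both $v\in g$ the score $x_v(g)$ dominates a candidate score of $v$. For every threat $g$ and every $v\in g$ such that $x_v(g)$ is weak, *mark* all candidate scores of $v$ that $x_v(g)$ dominates.
4. Obtain $G'$ from $G$ by deleting the agents covered by $M_0$ and the pairs that have a marked score. Return $M_0\cup M_1$ for a perfect matching $M_1$ of $G'$, or fail if there is none.

**Lemma 4.3.** *If $E\subseteq G$ and Algorithm 1 does not fail, then its output $M$ is $\alpha$-layer individually stable.*

*Proof.* Suppose that $g\notin M$ violates individual stability. As $M\subseteq G$, the pair $g$ is a threat. Consider $v\in g$. If $M_1$ covers $v$, then $x_v$ is unmarked, so $x_v(g)$ is strong. If $M_0$ covers $v$, then $x_v(g)$ dominates the score that $v$ gives to a pair in $E$. Hence Step 1 added $g$ to $E$. This contradicts the property of $M_0$ in Lemma 3.1. ∎

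Let $\Delta(g)$ be the larger of the two deficits of a pair $g$. Let $H\subseteq G$ consist of the pairs with $\Delta(g)\le m/2$.

**Lemma 4.4.** *Whp $E\subseteq H$ and Step 2 does not fail.*

*Proof.* By Lemma 4.2(a), (b) and by (1), the edge probability $p$ of $H$ satisfies $2enp\le2edB^{10}e^{-m}\le e^{-m/2}$. Let $r=\lceil4L/m\rceil$. Since $L\le2\ell\mu\ln\mu$, we have $r\le11\ln\mu$. The expected number of trees with $r$ edges in $H$ is at most
$$\binom{2n}{r+1}(r+1)^{r-1}p^r\le2en\,(2enp)^r\le2e/n.$$
So whp every component of $H$ has at most $r$ agents. Assume this.

Suppose that $g_0$ is the first pair outside $H$ that Step 1 adds. If an added pair $g_i$ has $\Delta(g_i)>m/4$, then its score of larger deficit is weak. By Step 1 and (3), $g_i$ then shares an agent with an earlier added pair $g_{i+1}$ such that $\Delta(g_{i+1})\ge\Delta(g_i)-s\tau$. Starting from $\Delta(g_0)>m/2$, we obtain distinct pairs $g_1,\dots,g_j$ in one component of $H$, where by (5)
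$$j=\Big\lfloor\frac{m}{4s\tau}\Big\rfloor\ge\Big\lfloor\frac{\mu}{10\ln\mu}\Big\rfloor>r^2.$$
This is impossible, so $E\subseteq H$. Each agent therefore lies in fewer than $r<\ell/s$ pairs of $E$. ∎

It remains to show that every agent keeps most of its candidates. We then conclude with a local resilience argument in the sense of Sudakov and Vu [18].

**Lemma 4.5.** *Whp $G'$ has a perfect matching.*

*Proof.* By (1) and Lemma 4.2(a), $B^2L^2\le d\le n/2$. Whp $G$ has two properties:

- (G1) All degrees lie in $[0.9d,1.1d]$.
- (G2) Any $X\subseteq U$ and $Y\subseteq W$ with $|X|=|Y|=j\le(n+1)/2$ span at most $0.6dj$ edges.

Both follow from Chernoff bounds. For (G2), the mean is at most $0.55dj$, so each of the at most $n^{2j}$ choices fails with probability $e^{-\Omega(dj)}$.

Condition on such a graph $G$. All candidate scores are now independent and uniform on $A$. Independently of them and of each other, the non-candidate pairs have their two scores uniform on the complement of $A\times A$.

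**Claim 1.** *Whp every agent has at most $L^2+2L\le0.009d$ marked scores.*

*Proof.* Fix an agent $v$. Each of the following counts is stochastically at most a binomial variable with mean at most $1$.

(i) *The number of non-candidate threats containing $v$.* Condition on all candidate scores. By (G1) and Lemma 4.2(d), each non-candidate pair is independently a threat with probability at most $1.1^2/(8n(1-d/n))\le1/n$.

(ii) *For a non-candidate pair $g\ni v$ with $x_v(g)$ weak, the number of candidate scores of $v$ that $x_v(g)$ dominates.* Condition on $x_v(g)$ and apply Lemma 4.2(c).

(iii) *The number of candidate scores of $v$ dominated by an earlier weak candidate score of $v$, in a fixed order of the edges at $v$.* Reveal these scores one by one. By Lemma 4.2(c), each is counted with conditional probability at most $1.1d\cdot d^{-3}$. The same holds for the reverse order.

Each count exceeds $L$ with probability at most $(e/L)^L=n^{-\omega(1)}$, and there are $O(n^2)$ counts over all agents. So whp none exceeds $L$. Then non-candidate threats mark at most $L^2$ scores of $v$, and candidates mark at most $2L$. ⋄

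**Claim 2.** *Whp every agent $v$ has at most $0.05d$ neighbors $v'$ in $G$ for which $x_{v'}(\{v,v'\})$ is marked.*

*Proof.* Condition on the scores of all non-candidate pairs and on each agent's *unordered set* of candidate scores. This determines the threats and each agent's set of marked scores, and we may assume the bound of Claim 1. Each agent's candidate scores are still assigned to its edges by a uniformly random bijection, independently across agents. So the neighbors of $v$ are counted independently, each with probability at most $0.009d/(0.9d)=0.01$. By Chernoff's bound, the claim fails for $v$ with probability $e^{-\Omega(d)}=o(1/n)$. ⋄

Call an agent *special* if it has a candidate score of deficit at most $m/2$. Given $G$, agents are special independently, each with probability at most $1.1dB^5e^{-m/2}\le0.01$. So whp every agent has at most $0.05d$ special neighbors. By Lemma 4.4, whp $M_0$ covers only special agents. Together with (G1) and both claims, this shows that whp all degrees in $G'$ exceed $0.7d$.

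The two sides of $G'$ have the same size $n'\le n$. If $G'$ had no perfect matching, Hall's theorem would give nonempty sets $X$ and $Y$ on opposite sides, with $|X|+|Y|=n'+1$ and no edge of $G'$ between them. By symmetry, let $|X|\le(n+1)/2$. Then more than $0.7d|X|$ edges lead from $X$ to the $|X|-1$ agents of the other side that are not in $Y$. This contradicts (G2). ∎

*Proof of Theorem 4.1.* Proposition 4.2 gives $N_{\rm pair}>s(\lfloor\Lambda\rfloor-10)>\ell^*-11s$ whp. Lemmas 4.3–4.5 give $N_{\rm ind}\le s(\lceil\Lambda\rceil+31)\le\ell^*+32s$ whp.

The algorithm receives only lists and keeps the first $s(\lceil\Lambda\rceil+31)$ layers. For each list, it draws $n$ uniform numbers and assigns them in increasing order along the list. For random lists, this yields independent uniform scores. It runs Algorithm 1 for every integer $m\in[0.8\ell\mu,1.2\ell\mu]$ and checks each output for stability.

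Domination can be read from the lists, so numerical scores are needed only to compare deficits with $m$ and $m/4$. Away from $0$, a deficit has density at most $\ell\le L$. Hence whp no deficit lies within $n^{-3}$ of these values, and $O(\log n)$ bits of precision suffice. ∎

## 5 Large Values of $\alpha$

### 5.1 Bounds from concentration

**Proposition 5.1.** *For every $\alpha\ge2$, whp*
$$N_{\rm ind}\le2\alpha+O(\sqrt{\alpha L}+L)\qquad\text{and}\qquad\big|N_{\rm pair}-\tfrac43\alpha\big|=O(\sqrt{\alpha L}+L).$$

*Proof.* Let $h=\sqrt{3\ell L}$. An agent prefers one given agent to another in $\mathrm{Bin}(\ell,1/2)$ layers. For $u\ne u'$ and $w\ne w'$, the number of layers in which $u$ prefers $w'$ to $w$, or $w$ prefers $u'$ to $u$, is $\mathrm{Bin}(\ell,3/4)$. By Hoeffding's inequality, whp all these $O(n^4)$ counts lie within $h$ of their means.

In that case, every matching is individually stable if $\alpha\le\ell/2-h$. Every matching is pair stable if $\alpha\le3\ell/4-h$, and none is if $\alpha>3\ell/4+h$. Solving for $\ell$ gives the statement. ∎

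Since $N_{\rm pair}\ge\alpha$, both thresholds are $\Theta(\alpha)$ whenever $\alpha=\Omega(L)$.

### 5.2 Individual stability and majorities

Proposition 5.1 leaves open whether a well-chosen matching can be individually stable with $\alpha>\ell/2$. To rule this out, we use the tensorization argument behind reverse hypercontractivity [3]. For a positive function $f$ on a unit cube, let $\|f\|=(\int f^{-3/2})^{-2/3}$.

**Lemma 5.1.** *Let $F:\{0,1\}^\ell\to(0,\infty)$ have multilinear extension $\tilde F$, and let $0\le\varepsilon<1/6$. If the coordinates of $\omega\in\{0,1\}^\ell$ are independently $1$ with probability $1/2+\varepsilon$, then*
$$\ln\|\tilde F\|\ge\mathbb E\ln F(\omega)-24\varepsilon^2\ell .$$

*Proof.* For $\ell=1$, let $a=F(1)$ and $b=F(0)$. Integration gives
$$\ln\|\tilde F\|=\tfrac13\ln(ab)+\tfrac23\ln\frac{\sqrt a+\sqrt b}2.$$
With $p=1/2+3\varepsilon$, concavity of the logarithm shows that
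$$\ln\frac{\sqrt a+\sqrt b}{2}\ge p\ln\frac{\sqrt a}{2p}+(1-p)\ln\frac{\sqrt b}{2(1-p)}\ge\frac p2\ln a+\frac{1-p}2\ln b-(2p-1)^2 .$$
Substituting proves the case $\ell=1$.

For larger $\ell$, write $\tilde F=x_\ell\tilde F_1+(1-x_\ell)\tilde F_0$. By the reverse Minkowski inequality $\|f+g\|\ge\|f\|+\|g\|$, the value of $\|\cdot\|$ over the first $\ell-1$ coordinates is at least $x_\ell\|\tilde F_1\|+(1-x_\ell)\|\tilde F_0\|$. Apply the case $\ell=1$ to this function of $x_\ell$, and then the induction hypothesis to $F_0$ and $F_1$. ∎

**Theorem 5.2.** *For every $\alpha\ge2$, whp $N_{\rm ind}\ge2\alpha$. If $\alpha\ge L$, then whp $N_{\rm ind}=2\alpha+\Theta(\sqrt{\alpha L})$.*

*Proof.* Let $\ell\ge3600$ and $\varepsilon=\frac1{20}\min\{1,\sqrt{L/\ell}\}$. For large $n$ we have $9\le\varepsilon^2\ell\le L/400$. We first show that whp no individually stable matching exists if $k\le(1+\varepsilon)\ell/2$.

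Let $\pi(x)$ be the volume of the scores that dominate $x$. Then $q(x,y)=\pi(x)\pi(y)$, and $\pi$ is the multilinear extension of the indicator of $\sum_i\omega_i\ge k$. For $\omega$ as in Lemma 5.1, Chebyshev's inequality shows that this indicator vanishes with probability at most $1/(\varepsilon^2\ell)\le1/9$. Apply the lemma to the indicator plus a constant $t\in(0,1]$. We get $\int(\pi+t)^{-3/2}\le t^{-1/6}n^{0.09}$, and hence
$$\operatorname{vol}\{x:\pi(x)\le t\}\le3\,t^{4/3}n^{0.09}.$$
It follows that $\int\pi^{-5/4}=O(n^{0.09})$. The two scores of a pair thus satisfy $\pi(x)\pi(y)\le32L/n$ with probability $O(n^{0.18}(L/n)^{5/4})=o(1/n)$. So whp fewer than $n/2$ pairs do.

On the other hand, by Lemma 2.1, whp every individually stable matching has $\sum_u\pi(x_u)\sum_w\pi(x_w)\le2nL$. In at least half of its pairs, both values of $\pi$ are at most four times the average of their side. These pairs have $\pi(x_u)\pi(x_w)\le32L/n$, so no such matching exists.

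For $\alpha>1800$, apply this with $\ell=2\alpha-1$. For $\alpha\le1800$, Theorem 4.1 gives $N_{\rm ind}\ge2\alpha$ whp. For $\alpha\ge L$, take $\ell=2\alpha+\lfloor\sqrt{\alpha L}/50\rfloor$ and combine the result with Proposition 5.1. ∎

**Corollary 5.3.** *There are constants $c,C>0$ such that the following hold whp for $\ell\ge2$ random layers and $\alpha=\lfloor\ell/2\rfloor+1$. There is no $\alpha$-layer individually stable matching. An $\alpha$-layer pair stable matching exists if $\ell\ge C\ln n$, and none exists if $\ell\le c\ln n$.*

*Proof.* The three statements follow from Theorem 5.2, Proposition 5.1, and Theorem 4.1, respectively. ∎

## 6 Open Problems and Conclusions

Individual stability is strictly more demanding than pair stability [4]. On uniformly random layers, the extra demand costs only $O(\alpha)$ layers, which is negligible compared with the threshold when $\alpha=o(\ln n)$. The same number of extra layers makes stable matchings easy to find. Our results are asymptotic and our constants are not optimized, so they give no numerical prediction for markets of practical size. We leave the following questions open.

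1. For $\alpha=\Theta(\ln n)$, we determined $N_{\rm pair}$ and $N_{\rm ind}$ only up to constant factors. What are the constants?
2. For fixed $\alpha$, is each of the two numbers concentrated on two consecutive values?
3. How does the threshold change when the layers are correlated, or when all agents of one side share a list in each layer?

## References

[1] H. Aziz, P. Biró, S. Gaspers, R. de Haan, N. Mattei, and B. Rastegari. Stable matching with uncertain linear preferences. *Algorithmica* 82, 2020.

[2] M. Bentert, N. Boehmer, K. Heeger, and T. Koana. Stable matching with multilayer approval preferences: Approvals can be harder than strict preferences. arXiv:2205.07550, 2022.

[3] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

[4] J. Chen, R. Niedermeier, and P. Skowron. Stable marriage with multi-modal preferences. *Proc. EC*, 2018. arXiv:1801.02693.

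[5] B. Chin and M. Michelen. The random stable roommates problem typically has no solution. arXiv:2601.07612, 2026.

[6] L. Farczadi, K. Georgiou, and J. Könemann. Stable marriage with general preferences. arXiv:1407.1853, 2014.

[7] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *Amer. Math. Monthly* 69, 1962.

[8] R. R. Gangam, T. Mai, N. Raju, and V. V. Vazirani. Robust stable matchings: Dealing with changes in preferences. arXiv:2601.07959, 2026.

[9] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica* 47, 1979.

[10] H.-K. Hwang, T.-H. Tsai, and W.-M. Chen. Threshold phenomena in $k$-dominant skylines of random samples. *SIAM J. Comput.* 42, 2013. arXiv:1111.6224.

[11] M. S. Klamkin and D. J. Newman. Extensions of the birthday surprise. *J. Combin. Theory* 3, 1967.

[12] D. E. Knuth. *Mariages stables*. Les Presses de l'Université de Montréal, 1976.

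[13] S. Miyazaki and K. Okamoto. Jointly stable matchings. *J. Comb. Optim.* 38, 2019.

[14] B. Pittel. The average number of stable matchings. *SIAM J. Discrete Math.* 2, 1989.

[15] A. Prékopa. Logarithmic concave measures with application to stochastic programming. *Acta Sci. Math. (Szeged)* 32, 1971.

[16] A. Rényi. On the theory of order statistics. *Acta Math. Acad. Sci. Hungar.* 4, 1953.

[17] L. Sauermann. On the probability of a Condorcet winner among a large number of alternatives. arXiv:2203.13713, 2022.

[18] B. Sudakov and V. H. Vu. Local resilience of graphs. *Random Structures Algorithms* 33, 2008.
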